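# Double-Step Alternating Extragradient Is Locally Monotone: Simpler Stability Proofs at Local Minimax Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonconvex-nonconcave minimax optimization, Kim & Kim (2024) showed that *double-step alternating* extragradient with a large timescale separation is stable at a non-degenerate stationary point exactly when the point satisfies the second-order necessary condition for local minimax optimality. Their analysis has two difficulties: (i) it follows the eigenvalues of a Jacobian on three different scales, and (ii) eigenvalues do not control the iterates when the separation *increases* over time. We resolve both by one explicit change of variables, which turns the linearized method into plain extragradient on a monotone problem. Stability then follows from completing a square, and the converse from the intermediate value theorem. The proof also gives the sharp dependence of the separation on the step size, removes the non-degeneracy assumption from the avoidance theorem, and improves the rate for increasing separation.

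## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018) lead to problems of the form

$$\min_x\max_y f(x,y),$$

where $f$ need not be convex in $x$ or concave in $y$. A local solution concept that respects the order of the players is the *local minimax point* of Jin et al. (2020). Gradient methods have particular trouble at *non-strict* local minimax points, where $\nabla^2_{yy}f$ can be singular.

Kim & Kim (2024) designed the double-step alternating extragradient method (Alt2-EG) for such points. Their main theorem, Theorem 5.4, identifies the stable points under a large *fixed* timescale separation (Alt2-EG-FTS). Their Theorem 5.5 shows that strict non-minimax points are almost surely avoided, and their Theorem 6.1 treats *increasing* timescale separation (Alt2-EG-ITS). All three rest on an asymptotic expansion of the whole spectrum of a Jacobian.

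This paper proves the three theorems with no expansion of eigenvalues, and numbers them as in the original. Beyond elementary linear algebra and calculus, we use only the two standard facts in Section 3.3. Our contributions are the following.

- **Fixed Timescale Separation:** In Section 5, we prove the main theorem from an exact similarity between the Jacobian and a monotone matrix. For step size $\eta$, a separation of order $\eta^{-2}$ suffices. We also prove avoidance with no non-degeneracy assumption.
- **Increasing Timescale Separation:** In Section 6, we use the same similarity to obtain the rate $O(e^{-\beta k/\tau_k})$ for any slowly increasing separation $\tau_k$. This improves the original rate and closes a gap in its proof.

The global convergence result of Kim & Kim (2024, Theorem 7.1) is independent of their spectral analysis, and we do not revisit it.

## 2. Related Work

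**Two-Timescale Gradient Methods** Jin et al. (2020) and Fiez & Ratliff (2021) related the stable points of two-timescale gradient descent ascent to strict local minimax points. Chae et al. (2024) allowed a singular $\nabla^2_{yy}f$ by using extragradient (EG), and Kim & Kim (2024) built on their spectral analysis. We know of no other proof of the theorems considered here. The second-order necessary condition can also hold at points that are not local minimax. Hu & Simchi-Levi (2026) and Chen et al. (2026) recently designed different algorithms to exclude such limits.

**Augmented Lagrangians and Saddle Point Matrices** The idea closest to ours is due to Ramirez & Lacoste-Julien (2025). For equality-constrained problems, they showed that shifting the multiplier turns optimistic dual ascent into gradient descent ascent on the augmented Lagrangian. Our substitution for $y$ is a linearized shift of this kind. Their max player is linear, whereas ours has both flat and curved directions. We treat the curved directions with a weight resembling the inner product of Bramble & Pasciak (1988). The fact that a large penalty makes a form positive definite is the lemma of Finsler (1937) and Debreu (1952), whose short proof we include.

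**Extragradient and Slowly Varying Systems** Our descent inequality is the classical one of Korpelevich (1976). Combining it with an error bound to get a linear rate follows Tseng (1995); see also Azizian et al. (2020). Using one norm for each frozen value of a slowly varying parameter is standard in control (Desoer, 1970).

## 3. Preliminaries

### 3.1. Notations and Problem Setting

Let $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $F=(\nabla_xf,-\nabla_yf)$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho$ for the spectral radius. A square matrix $N$ is *monotone* if $\langle Nu,u\rangle\ge0$ for all $u$.

**Assumption 1** (Smoothness of $f$). *We have $f\in C^2$, and $\nabla_xf$ and $\nabla_yf$ are Lipschitz with constants $L_x>0$ and $L_y>0$. Set $L=\sqrt{L_x^2+L_y^2}$.*

We fix a stationary point $z^*$, translate it to the origin, and write

$$H=DF(z^*)=\begin{bmatrix}A&C\\-C^\top&-B\end{bmatrix},\qquad A=\nabla^2_{xx}f(z^*),\quad B=\nabla^2_{yy}f(z^*),\quad C=\nabla^2_{xy}f(z^*).$$

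Assumption 1 gives $\|A\|,\|C\|\le L$ and $\|B\|\le L_y<L$. The next assumption is part of Assumption 3′ of Kim & Kim (2024).

**Assumption 2** (Non-degeneracy). *The matrix $H$ is invertible.*

### 3.2. Restricted Schur Complement

An orthogonal change of $y$ affects neither the assumptions nor the method. We may therefore take

$$B=\operatorname{diag}(-P,0),\qquad C=[\,C_1\ \ C_2\,],$$

with $P$ diagonal and invertible. Empty blocks are allowed, and conditions on them are vacuous. Let

$$S=A-CB^\dagger C^\top=A+C_1P^{-1}C_1^\top.$$

**Definition 1** (Chae et al., 2024). *The **restricted Schur complement** is $S_{\rm res}=U^\top SU$, where the columns of $U$ are an orthonormal basis of $\ker C_2^\top$. The **second-order necessary condition** is*

$$B\preceq0\quad\text{and}\quad S_{\rm res}\succeq0.\tag{1}$$

*A stationary point that violates (1) is a **strict non-minimax point**.*

### 3.3. Stability of Dynamical Systems

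A fixed point $z^*$ of an iteration is *stable* if, for each starting time, the iterates remain arbitrarily close to $z^*$ when started close enough. It is *asymptotically stable* if they also converge to $z^*$. It is *exponentially stable* if there are $\kappa,\beta>0$ with $\|z_k-z^*\|\le\kappa e^{-\beta k}\|z_0-z^*\|$ for all $z_0$ near $z^*$.

We use two facts about a $C^1$ map $w:\mathbb R^d\to\mathbb R^d$.

**Proposition 3.1** (Instability by linearization; see LaSalle, 1986). *A fixed point $z^*$ with $\rho(Dw(z^*))>1$ is not stable.*

**Proposition 3.2** (Lee et al., 2019, Theorem 2). *If $Dw$ is invertible everywhere, then the initial points whose iterates converge to a fixed point $z^*$ with $\rho(Dw(z^*))>1$ form a Lebesgue null set.*

## 4. Alt2-EG and Its Existing Analysis

### 4.1. The Method and Its Jacobian

For a step size $\eta>0$ and a separation $\tau\ge1$, we always write

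$$\gamma=\sqrt\tau,\qquad h=\eta\gamma,\qquad\Lambda_\tau=\operatorname{diag}(I/\tau,\,I).$$

Alt2-EG is the iteration $z_{k+1}=w_{\tau_k}(z_k)$, where

$$\begin{aligned}
F_\gamma(x,y)&=\Big(\nabla_xf(x,y),\ -\nabla_yf\big(x-\tfrac\eta\gamma\nabla_xf(x,y),\,y\big)\Big),\\
w_\tau(z)&=z-\eta\Lambda_\tau F_\gamma\big(z-\eta\Lambda_\tau F_\gamma(z)\big).
\end{aligned}$$

Alt2-EG-FTS takes $\tau_k=\tau$, while Alt2-EG-ITS lets $\tau_k\to\infty$.

The stationary point $z^*$ is fixed by every $w_\tau$. Let $M=\Lambda_\tau DF_\gamma(z^*)$. By the chain rule,

$$J_\tau:=Dw_\tau(z^*)=I-\eta M+\eta^2M^2.$$

Since $\eta/\gamma=h/\tau$, the vector $(x',y')=M(x,y)$ is given by

$$\tau x'=Ax+Cy,\qquad y'=-C^\top x-By+hC^\top x'.\tag{2}$$

In particular, $M$ and $H$ have the same kernel.

### 4.2. Two Difficulties of the Spectral Analysis

1) Kim & Kim (2024, Theorem 5.3) sort the nonzero eigenvalues of $M$ into groups of orders $1$, $\tau^{-1/2}$ and $\tau^{-1}$. This takes a singular value decomposition, two rescalings of the characteristic polynomial, a determinant count, and lemmas from Jin et al. (2020) and Chae et al. (2024). Each group must then be placed in the stability region of EG.

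2) For increasing separation, their Lemma C.1 estimates the eigenvalues of $J_\tau$ and uses the result as a bound on $\|J_\tau\|$. This step is not valid. In Example 1, $\|J_\tau\|>1$ for all large $\tau$ in any fixed operator norm.

## 5. Addressing the First Difficulty: A Change of Variables

### 5.1. Monotone Form of the Jacobian

The second equation in (2) suggests the variable $v=y-hC^\top x$, which we split as $v=(v_1,v_2)$ along the blocks of $B$. When $hP\succ I$, define the invertible linear map

$$T_\tau(x,y)=(\gamma x,\ W^{-1}v_1,\ v_2),\qquad W=(hP-I)^{1/2}.$$

**Proposition 5.1.** *Suppose $hP\succ I$. Then*

$$N:=T_\tau MT_\tau^{-1}=\left[\begin{array}{cc|c}(A+hCC^\top)/\tau&C_1W/\gamma&C_2/\gamma\\WC_1^\top/\gamma&P&0\\\hline-C_2^\top/\gamma&0&0\end{array}\right]=:\begin{bmatrix}G&\Gamma\\-\Gamma^\top&0\end{bmatrix}.\tag{3}$$

*The block $G$ is symmetric. With $E=P^{-1}WC_1^\top/\gamma$, every $p=(\xi,\omega)$ satisfies*

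$$p^\top Gp=\frac1\tau\,\xi^\top(S+hC_2C_2^\top)\,\xi+(\omega+E\xi)^\top P\,(\omega+E\xi).\tag{4}$$

Thus the double step adds a penalty $hC_2C_2^\top$ to $S$. Condition (1) controls $S$ on $\ker C_2^\top$, and the penalty controls the remaining directions. Since $\langle Nu,u\rangle=p^\top Gp$ for $u=(p,q)$, the next lemma shows that $N$ is monotone for large $h$.

**Lemma 5.2.** *Suppose Assumptions 1 and 2 and condition (1) hold. There are $h_0,\mu>0$ such that, whenever $0<\eta<1/L$ and $h\ge h_0$,*

$$hP\succeq2I,\qquad\|N\|\le L,\qquad G\succeq\frac\mu\tau I,\qquad\Gamma^\top\Gamma\succeq\frac\mu\tau I.$$

### 5.2. Stability Analysis of Alt2-EG-FTS

In the new variables, $J_\tau$ is a plain EG step for the monotone matrix $N$, which gives stability. For the converse, a single eigenvalue is enough.

**Lemma 5.3.** *Let $f\in C^2$ and $\eta>0$. At a strict non-minimax point, $\rho(J_\tau)>1$ for all sufficiently large $\tau$.*

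We can now state the main theorem.

**Theorem 5.4.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $S_{\rm res}\succeq0$ and $B\preceq0$.*

*(b) There is $h_0>0$ such that $z^*$ is exponentially stable for Alt2-EG-FTS whenever $0<\eta<1/L$ and $\tau\ge\max\{1,h_0^2/\eta^2\}$.*

*(c) For some $0<\eta<1/L$, there are arbitrarily large $\tau$ for which $z^*$ is stable for Alt2-EG-FTS.*

*Remark 5.1* (Comparison with the original statement).

- The wording in Kim & Kim (2024) can be read as giving one threshold $\tau^*$ for all $\eta$. Their proof chooses $\tau^*$ after $\eta$, as (b) does. Example 1 shows that no common threshold exists in general, and that the order $\eta^{-2}$ is sharp.
- They display exponential stability with $\kappa=1$, but use it as equivalent to $\rho(J_\tau)<1$. We obtain $\kappa=1$ in the norm $\|T_\tau\cdot\|$. By Example 1, this can fail in the Euclidean norm.
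- They speak of equilibria of the method, and these are stationary. Indeed, let $\eta<1/L$ and $w_\tau(z)=z$ for arbitrarily large $\tau$. In the limit, $F(x,y+\eta\nabla_yf(z))=0$. Hence $\|F(z)\|\le\eta L\|F(z)\|$, so $F(z)=0$.

Lemma 5.3 needs no invertibility, and neither does the resulting avoidance theorem.

**Theorem 5.5.** *Suppose Assumption 1 holds and $0<\eta<(\sqrt5-1)/(2L)$. Let $\mathcal T$ be a finite set of strict non-minimax points. For all sufficiently large $\tau$, the initial points from which Alt2-EG-FTS converges to a point of $\mathcal T$ form a null set.*

The original theorem further assumes that $S_{\rm res}$ or $B$ is invertible, and its bound on $\eta$ is smaller by a factor of $\sqrt2$.

## 6. Addressing the Second Difficulty: A Moving Norm

We now measure the $k$-th iterate in the norm $\|T_{\tau_k}\cdot\|$. One linearized step contracts this norm by a factor $1-\theta/\tau_k$, for a constant $\theta>0$. Passing to the next norm costs at most a factor $\tau_{k+1}/\tau_k$. The contraction therefore prevails once the increments of $\tau_k$ are small.

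**Theorem 6.1.** *Suppose Assumptions 1 and 2 and condition (1) hold, $f\in C^3$, and $0<\eta<1/L$. Let $1\le\tau_1\le\tau_2\le\cdots$ satisfy $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$. Then $z^*$ is asymptotically stable for Alt2-EG-ITS. Moreover, there is $\beta>0$ such that, for each starting time $k_0$, there are $\delta,\kappa>0$ with*

$$\|z_k-z^*\|\le\kappa\,e^{-\beta k/\tau_k}\,\|z_{k_0}-z^*\|\qquad\text{whenever }\|z_{k_0}-z^*\|<\delta\text{ and }k\ge k_0.$$

Kim & Kim (2024) take $\tau_k=k^{1/(2+2c)}$ with $c>0$. Then $k/\tau_k=k^{(1+2c)/(2+2c)}$, and this exponent exceeds $1/2$. Theorem 6.1 thus implies their rate $O(k^{-1/2}e^{-2\sqrt k})$.

## 7. Example

The test function of Kim & Kim (2024) shows that the threshold must depend on $\eta$ and that the norm must depend on $\tau$.

**Example 1.** *The function $f(x,y)=-x^2+2xy$ satisfies Assumptions 1 and 2 and condition (1) at the origin. However:*

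*(i) The origin is not stable for Alt2-EG-FTS when $1\le\tau\le1/(16\eta^2)$.*

*(ii) For any $\eta>0$ and any fixed operator norm, $\|J_\tau\|>1$ for all large $\tau$.*

## 8. Conclusion

At a non-degenerate point satisfying the second-order necessary condition, linearized Alt2-EG with a large separation is plain EG on a monotone problem, written in other coordinates. This gives stability for both fixed and increasing separation. We have not addressed whether Alt2-EG-ITS avoids strict non-minimax points, or stability when $H$ is singular.

## A. Proofs for Section 5

### A.1. Proof of Proposition 5.1

With $v=y-hC^\top x$ and $v'=y'-hC^\top x'$, equation (2) becomes

$$\tau x'=(A+hCC^\top)x+Cv,\qquad v'=-(I+hB)C^\top x-Bv.$$

In blocks, the second equation reads $v_1'=W^2C_1^\top x+Pv_1$ and $v_2'=-C_2^\top x$. The matrices $W$ and $P$ commute, so scaling $x$ by $\gamma$ and $v_1$ by $W^{-1}$ gives (3).

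To check (4), expand its right-hand side using

$$PE=WC_1^\top/\gamma,\qquad\tau E^\top PE=C_1(hI-P^{-1})C_1^\top.$$

The last matrix and $S+hC_2C_2^\top$ add up to $A+hCC^\top$, as required. □

### A.2. Proof of Lemma 5.2

We first show that $S+nC_2C_2^\top\succ0$ for some $n\in\mathbb N$. Otherwise there are unit vectors $x_n$ with $x_n^\top Sx_n+n\|C_2^\top x_n\|^2\le0$. An accumulation point $x\ne0$ satisfies $C_2^\top x=0$ and $x^\top Sx\le0$. Since $S_{\rm res}\succeq0$, this forces $U^\top Sx=0$, so $Sx=-C_2b$ for some $b$. Then

$$H(x,\ P^{-1}C_1^\top x,\ b)=(Sx+C_2b,\ 0,\ -C_2^\top x)=0,$$

contrary to Assumption 2. Likewise $C_2$ is injective, because $H(0,0,b)=(C_2b,0,0)$ for every $b$. Also $P\succ0$ by (1). Hence there is $\mu>0$ such that $S+nC_2C_2^\top$, $P$ and $C_2^\top C_2$ are all $\succeq4\mu I$.

Next, we have $\gamma>Lh$ and $\|W\|\le\sqrt{hL}$. So $E$ and all blocks of (3) other than $P$ are $O(h^{-1/2})$ as $h\to\infty$, uniformly in $\eta$. Since $\|P\|<L$, we can choose $h_0\ge n$ such that $h\ge h_0$ implies $hP\succeq2I$, $\|N\|\le L$ and $\|E\|\le1/2$. By (4) and $\tau\ge1$,

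$$p^\top Gp\ge\frac{4\mu}\tau\,\|p+(0,E\xi)\|^2\ge\frac\mu\tau\,\|p\|^2.$$

Finally, $\Gamma^\top\Gamma=C_2^\top C_2/\tau\succeq(\mu/\tau)I$. □

### A.3. Proof of Lemma 5.3

Suppose first that $B$ has an eigenvalue $t>0$. As $\tau\to\infty$, the matrix $M$ tends to $\left[\begin{smallmatrix}0&0\\-C^\top&-B\end{smallmatrix}\right]$, which has the eigenvalue $-t$. So $\lim J_\tau$ has the eigenvalue $1+\eta t+\eta^2t^2>1$, and the claim follows from the continuity of $\rho$.

Otherwise $B\preceq0$, and some $x_0\in\ker C_2^\top$ has $x_0^\top Sx_0<0$. Fix any $\tau\ge1$ and consider the symmetric matrices

$$Q(t)=\tau tI+A+(1+ht)\,C(tI-B)^{-1}C^\top,\qquad t>0.$$

As $t\downarrow0$, we have $x_0^\top Q(t)x_0\to x_0^\top Sx_0<0$. For large $t$, we have $Q(t)\succeq\tau tI+A\succ0$. By the intermediate value theorem applied to $\lambda_{\min}(Q(t))$, there are $t>0$ and $x\ne0$ with $Q(t)x=0$.

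Put $y=(1+ht)(tI-B)^{-1}C^\top x$. Then (2) gives

$$x'=-tx,\qquad y'=-(1+ht)C^\top x-By=-ty.$$

Thus $M$ has the eigenvalue $-t$, and $J_\tau$ has the eigenvalue $1+\eta t+\eta^2t^2>1$. □

### A.4. Proof of Theorem 5.4

Clearly (b) implies (c). Lemma 5.3 and Proposition 3.1 show that (c) implies (a).

Assume (a), take $h_0$ from Lemma 5.2, and let $h\ge h_0$. For any vector $\zeta$, put

$$u=\zeta-\eta N\zeta,\qquad\zeta^+=\zeta-\eta Nu=T_\tau J_\tau T_\tau^{-1}\zeta.$$

Since $\zeta^+-u=\eta N(\zeta-u)$ and $\|N\|\le L$, we obtain Korpelevich's inequality

$$\begin{aligned}\|\zeta\|^2-\|\zeta^+\|^2&=2\langle\zeta-\zeta^+,u\rangle+\|\zeta-u\|^2-\|\zeta^+-u\|^2\\&\ge2\eta\langle Nu,u\rangle+\eta^2(1-\eta^2L^2)\|N\zeta\|^2.\end{aligned}\tag{5}$$

The matrix $N$ is monotone by Lemma 5.2, and it is invertible because $H$ is. So the right-hand side is positive for $\zeta\ne0$, and $\|T_\tau J_\tau T_\tau^{-1}\|<1$. As $w_\tau(z)=J_\tau z+o(\|z\|)$, there is $\beta>0$ with $\|T_\tau w_\tau(z)\|\le e^{-\beta}\|T_\tau z\|$ for all $z$ near the origin. This proves (b). □

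### A.5. Proof of Theorem 5.5

The map $(x,y)\mapsto(x-\frac\eta\gamma\nabla_xf(x,y),y)$ is $(1+1/\gamma)$-Lipschitz. Hence $\eta\Lambda_\tau F_\gamma$ is $\ell$-Lipschitz with $\ell=\eta L(1+1/\gamma)$, and $\|Dw_\tau-I\|\le\ell(1+\ell)$ everywhere.

For large $\tau$ we have $\ell<(\sqrt5-1)/2$, so $\ell(1+\ell)<1$ and $Dw_\tau$ is invertible everywhere. Now apply Lemma 5.3 to each point of $\mathcal T$, and then Proposition 3.2. □

## B. Proofs for Section 6

### B.1. Proof of Theorem 6.1

We need three properties of the moving norm.

**Lemma B.1.** *In the setting of Lemma 5.2, fix $0<\eta<1/L$. There is $\theta\in(0,1)$ such that, for all sufficiently large $\tau$ and all $\tilde\tau\ge\tau$,*

$$\text{(i) }\|T_\tau\|,\|T_\tau^{-1}\|\le\tau,\qquad\text{(ii) }\|T_{\tilde\tau}T_\tau^{-1}\|\le\frac{\tilde\tau}\tau,\qquad\text{(iii) }\|T_\tau J_\tau T_\tau^{-1}\|\le1-\frac\theta\tau.$$

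*Proof.* (i) We have $T_\tau^{-1}(\xi,\omega,q)=(\xi/\gamma,\ W\omega+\eta C_1^\top\xi,\ q+\eta C_2^\top\xi)$ and $I\preceq W\preceq\sqrt{hL}\,I$. So both norms are $O(\sqrt\tau)$.

(ii) Let $r=\sqrt{\tilde\tau/\tau}$, and let $\tilde W$ be the matrix $W$ at $\tilde\tau$. With $\gamma$ and $v$ taken at $\tau$,

$$T_{\tilde\tau}z=(r\gamma x,\ \tilde W^{-1}v_1,\ v_2)-(r-1)\,\eta\,(0,\ \tilde W^{-1}C_1^\top\gamma x,\ C_2^\top\gamma x).$$

The matrices $\tilde W\succeq W\succeq I$ are diagonal, and $\eta\|C\|\le1$. The two terms therefore have norms at most $r\|T_\tau z\|$ and $(r-1)\|T_\tau z\|$. The claim follows from $2r-1\le r^2$.

(iii) Let $\Delta=\|\zeta\|^2-\|\zeta^+\|^2$ and $u=(p,q)$ in (5). We write $\lesssim$ for an inequality up to a factor independent of $\tau$ and $\zeta$. By (5), $p^\top Gp\lesssim\Delta$ and $\|N\zeta\|^2\lesssim\Delta$.

The first block of $Nu=(I-\eta N)N\zeta$ is $Gp+\Gamma q$. Since $0\preceq G\preceq LI$,

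$$\|\Gamma q\|\le\|Nu\|+\|Gp\|\le2\|N\zeta\|+\sqrt{L\,p^\top Gp}\lesssim\sqrt\Delta.$$

Lemma 5.2 now gives $(\mu/\tau)\|u\|^2\le p^\top Gp+\|\Gamma q\|^2\lesssim\Delta$. As $\zeta=u+\eta N\zeta$, we get $\|\zeta\|^2\lesssim\tau\Delta$. Hence, for some $\theta\in(0,1)$,

$$\|\zeta^+\|^2\le(1-2\theta/\tau)\|\zeta\|^2\le(1-\theta/\tau)^2\|\zeta\|^2.\qquad\square$$

*Proof of Theorem 6.1.* Since $f\in C^3$, the formula for $w_\tau(z)$ is jointly $C^2$ in $z$ and $1/\gamma\in[0,1]$. By Taylor's theorem and compactness, there is $K>0$ such that

$$\|w_\tau(z)-J_\tau z\|\le K\|z\|^2\qquad\text{for all }\|z\|\le1\text{ and }\tau\ge1.$$

Choose $k_1\ge k_0$ such that, for all $k\ge k_1$, Lemma B.1 applies to $\tau_k$ and $5(\tau_{k+1}-\tau_k)\le\theta/4$. For such $k$, put

$$e_k=\|T_{\tau_k}z_k\|,\qquad a_k=\tau_k^4e_k.$$

By (i), $\|z_k\|\le\tau_ke_k\le a_k$. Suppose that $a_k\le\min\{1,\theta/(4K)\}$. Then (i) and (iii) give

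$$\|T_{\tau_k}z_{k+1}\|\le\Big(1-\frac\theta{\tau_k}\Big)e_k+K\tau_k^3e_k^2\le\Big(1-\frac{3\theta}{4\tau_k}\Big)e_k.$$

Using (ii) and $1+s\le e^s$, we obtain

$$a_{k+1}\le\Big(\frac{\tau_{k+1}}{\tau_k}\Big)^5\Big(1-\frac{3\theta}{4\tau_k}\Big)a_k\le e^{-\theta/(2\tau_k)}\,a_k.$$

In particular, $a_{k+1}$ satisfies the same smallness condition. So if the condition holds at $k_1$, then for all $k\ge k_1$,

$$\|z_k\|\le a_{k_1}\exp\Big(-\frac\theta2\sum_{j=k_1}^{k-1}\frac1{\tau_j}\Big)\le a_{k_1}\,e^{\theta k_1/2}\,e^{-\theta k/(2\tau_k)}.$$

The finitely many steps from $k_0$ to $k_1$ are Lipschitz and fix the origin. Hence $a_{k_1}$ and $\|z_{k_0}\|,\dots,\|z_{k_1}\|$ are at most a constant times $\|z_{k_0}\|$. For small $\delta$, this gives the condition at $k_1$ and the stated bound with $\beta=\theta/2$.

Finally, $\tau_{k+1}-\tau_k\to0$ implies $k/\tau_k\to\infty$, so the bound gives asymptotic stability. □

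## C. Proofs for Section 7

### C.1. Proof of Example 1

Here $f$ is quadratic with $A=-2$, $B=0$ and $C=C_2=2$. So $\det H=4$, the blocks $P$ and $S_{\rm res}$ are empty, and the hypotheses hold.

(i) For every $h>0$, Proposition 5.1 gives

$$N=\begin{bmatrix}(4h-2)/\tau&2/\gamma\\-2/\gamma&0\end{bmatrix}.$$

The matrix $\eta N$ has trace $t=\eta(4h-2)/\tau$ and determinant $d=4\eta^2/\tau$. Multiplying $1-\lambda+\lambda^2$ over its two eigenvalues $\lambda$ gives

$$\det J_\tau=1-(t+d)+(t^2-td+d^2).$$

If $1\le\tau\le1/(16\eta^2)$, then $\eta\le h\le1/4$, so $t+d=\eta(4h+4\eta-2)/\tau\le0$. Also $t^2-td+d^2>0$, because $d>0$. Hence $\det J_\tau>1$, so $\rho(J_\tau)>1$ and Proposition 3.1 applies.

(ii) By (2), $J_\tau\to\left[\begin{smallmatrix}1&0\\2\eta&1\end{smallmatrix}\right]$ as $\tau\to\infty$. The powers of this matrix are unbounded, so each of its operator norms exceeds $1$. The claim follows by continuity. □
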